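# Highway networks and weak solutions of the eikonal equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum time problems on a bounded convex planar domain. The speed equals 1, except along a countable, possibly dense, family of curves, where it takes a larger value $1/n$. The target consists of the boundary and finitely many interior points. Under the assumption $\int(1-n)^{3/2}d\mathcal H^1<\infty$, we determine all possible value functions. They are exactly the a.e. solutions of $|\nabla u|=1$ with finite entropy production for which every relatively compact component of a sublevel set contains a target point. The convex folds of such a solution form the smallest network that generates it. The exponent $3/2$ is sharp. For these solutions we also obtain a comparison principle and a bound on the concave folds in terms of the convex ones.

## 1. Introduction

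The eikonal equation

$$|\nabla u|=1 \tag{1}$$

has many Lipschitz solutions in the a.e. sense. Given the boundary values, the theory of viscosity solutions keeps one of them, the value function of an exit time problem. It gives no control-theoretic meaning to the others.

Bressan and Hong [5] studied control problems whose dynamics can be faster on submanifolds, for instance on "highways" in the plane. Their Example 3 has one highway of speed 3 and the value function $|x_1|/3+|x_2|$. They observe that $|x_1|/2+|x_2|$ is a spurious solution, and they strengthen the notion of solution so as to exclude it. However, the spurious solution is also a value function: it corresponds to a highway of speed 2. This suggests the question addressed here. *Which weak solutions of (1) become value functions once suitable highways are built?*

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, with diameter $d$ and perimeter $|\partial\Omega|$. A *network* is a Borel function $n:\overline\Omega\to[0,1]$, equal to 1 on $\partial\Omega$. The speed at $x$ is $1/n(x)$, and it may be infinite. The travel time along a Lipschitz path $\gamma:[0,1]\to\overline\Omega$ is

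$$I(\gamma)\doteq\int_0^1n(\gamma(t))\,|\dot\gamma(t)|\,dt .$$

A *target* is a closed set $T$ with $\partial\Omega\subset T\subset\overline\Omega$. Given a continuous exit cost $g$ on $T$, the value function is

$$V(x)\doteq\inf\big\{I(\gamma)+g(\gamma(1))\,;\ \gamma(0)=x,\ \gamma(1)\in T\big\}. \tag{2}$$

It is 1-Lipschitz. In place of a finite stratification we use the following assumptions.

**(H1)** Up to an $\mathcal H^1$-null set, $\{n<1\}$ is covered by countably many compact embedded $\mathcal C^1$ arcs $\Gamma_i\subset\Omega$.

**(H2)** $\displaystyle\int_\Omega(1-n)^{3/2}\,d\mathcal H^1<\infty$.

Thus the highways may be dense and have infinite total length, and $n$ need not be semicontinuous. We write $\partial_\tau$ for the tangential derivative along a rectifiable set.

**Example 1 (A single fold).** For $0<\beta\le\pi/2$, the functions

$$u^\pm(x)=x_1\cos\beta\pm|x_2|\sin\beta \tag{3}$$

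solve (1) a.e. We call the axis $x_2=0$ a *valley* of $u^+$ and a *ridge* of $u^-$, with angle $\beta$. Only $u^-$ is a viscosity solution. On the other hand, $u^+$ is the value function for its own boundary values if we set $n=\cos\beta$ on the axis.

**Entropies.** Identify $\mathbb R^2$ with $\mathbb C$. An *entropy* is a smooth map $\Phi:S^1\to\mathbb R^2$ such that

$$\frac{d}{d\theta}\Phi(e^{i\theta})=\lambda(\theta)\,e^{i\theta} \tag{4}$$

for some real function $\lambda$. Every smooth $\pi$-periodic $\lambda$ arises in this way. A Lipschitz function $u$ on $\overline\Omega$ is a *finite-entropy solution* if (1) holds a.e. and $\operatorname{div}\Phi(\nabla u)$ is a finite measure on $\Omega$ for every entropy. This class comes from the Aviles–Giga functional [1, 11, 14], and its definition involves no control problem.

A *well* of a continuous function $u$ is a connected component of a set $\{x\in\Omega\,;\ u(x)<t\}$ whose closure is contained in $\Omega$.

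Our main result, Theorem 4, concerns targets $T=\partial\Omega\cup F$ with $F$ finite. It states that the value functions of networks satisfying (H1), (H2) are exactly the finite-entropy solutions all of whose wells meet $F$. One implication holds for every finite-entropy solution, provided the target meets all of its wells (Theorem 2).

**Relation to earlier work.** Comparison theorems on a given, locally finite stratification are proved in [4, 5]. At a junction, the possible notions of solution are indexed by a flux limiter [13]. In these works the singular set is part of the data, whereas we have to recover it from the solution.

We rely on the structure theorem of De Lellis and Otto [10] for finite-entropy solutions. Ghiraldin and Lamy [12] showed that locally finite entropy production is equivalent to $\nabla u\in B^{1/3}_{3,\infty,\rm loc}$. Concentration of the entropy production on the jump set is treated in [15, 19], and is not used here.

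The closest results known to us are the following. In a micromagnetic model, a sign condition on the entropy production yields a viscosity solution [3]. For Burgers' equation, Lamy and Otto [16] estimate the distance to the viscosity solution by the positive entropy production, and generalized characteristics are constructed in [7]. Theorem 2 gives, for (1), an exact formula with no sign or smallness condition. Metrics with planted fast paths, priced by a power $3/2$, occur in the large deviations of the directed landscape [8], and are related to weak solutions of Burgers' equation in [9].

Section 2 shows that optimal trajectories exist. In Section 3 we represent weak solutions as value functions. Section 4 proves the converse, by applying the Gauss–Bonnet formula to the level sets of piecewise affine approximations. The two directions are combined in Section 5. Standard facts on Hausdorff measures and rectifiable sets are taken from [2].

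## 2. Existence of an optimal trajectory

The next proof is a semicontinuity argument of the kind used for transportation networks [6].

**Theorem 1.** *Under the assumption (H2), the infimum in (2) is attained for every $x$, by a simple arc or a constant path.*

*Proof.* **1. (Compactness).** The image of a Lipschitz path contains a simple arc with the same endpoints, possibly reduced to a point. Hence there is a minimizing sequence of simple arcs $\gamma_m$. Call their images $G_m$ and their lengths $L_m$. Then $I(\gamma_m)=\int_{G_m}n\,d\mathcal H^1$, and

$$L_m\le 2I(\gamma_m)+\mathcal H^1(\{n\le1/2\}).$$

Parametrize the arcs with constant speed. Along a subsequence they converge uniformly to a path with image $G$, and $L_m\to L\ge\mathcal H^1(G)$.

**2. (Semicontinuity).** For $\delta>0$, the restriction $\rho$ of $(1-n)\mathcal H^1$ to $\{n\le1-\delta\}$ is a finite measure. Since $G$ is compact, $\limsup\rho(G_m)\le\rho(G)$. From $I(\gamma_m)\ge L_m-\rho(G_m)-\delta L_m$ we get

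$$\liminf_{m\to\infty} I(\gamma_m)\ge\int_Gn\,d\mathcal H^1-\delta L .$$

Let $\delta\to0$. A simple arc in $G$ joining the endpoints of the limit path is then optimal. □

For any path joining $y$ and $z$ one has $|V(y)-V(z)|\le I(\gamma)$. Along an optimal path, the decrease of $V$ equals the elapsed time. It follows that

$$\text{every well of } V \text{ meets } T. \tag{5}$$

Indeed, an optimal path starting in a well of level $t$ disjoint from $T$ would cross its boundary. There $V=t$, although $V$ does not increase along the path.

## 3. Weak solutions as value functions

### 3.1. The slope as a network

For a 1-Lipschitz function $u$, define the descending slope

$$s_u(x)\doteq\limsup_{y\to x}\frac{(u(x)-u(y))^+}{|x-y|},\qquad x\in\Omega,$$

and set $s_u=1$ on $\partial\Omega$. This is a Borel function with values in $[0,1]$. Rates of descent also underlie the Monge solutions of [17], but here we assume no semicontinuity.

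**Proposition 1.** *Let $u$ be 1-Lipschitz on $\overline\Omega$, with $\mathcal H^1(\{s_u\le1-\delta\})<\infty$ for every $\delta>0$. Let $T$ be a target meeting every well of $u$. Then $u$ is the value function (2) for $n=s_u$ and $g=u$.*

*Proof.* Along a Lipschitz path, $-(u\circ\gamma)'\le s_u(\gamma)|\dot\gamma|$ a.e. Hence $u\le V$. We prove the opposite inequality.

**1. (Continuous networks).** Fix $\delta\in\,]0,1[$ and put $E=\{s_u\le1-\delta\}$. By Lusin's theorem there is a compact $K\subset E$ on which $s_u$ is continuous, with $\mathcal H^1(E\setminus K)\le\delta$. Choose $\varepsilon\in\,]0,1[$ with $\varepsilon\mathcal H^1(K)\le\delta$. Set

$$\hat n=\max\{s_u,\varepsilon\}\ \text{ on }K,\qquad \hat n=1\ \text{ elsewhere}.$$

Then $\hat n\ge s_u$ and $\hat n$ is lower semicontinuous. Take continuous functions $n_m\ge\varepsilon$ increasing to $\hat n$. Define $W_m$ by (2), with weight $n_m$ and exit cost $u$.

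Almost optimal paths for $W_m(x)$ have bounded lengths, so a subsequence converges uniformly after reparametrization. Using lower semicontinuity for each fixed weight $n_l$, and then monotone convergence, we find

$$V\le\lim_{m\to\infty} W_m. \tag{6}$$

From now on, fix $m$ and write $W=W_m$. We have $W\le u$ on $T$, and

$$|W(y)-W(z)|\le|y-z|\,\max_{[y,z]}n_m. \tag{7}$$

Let $Z=(E\setminus K)\cup(K\cap\{s_u<\varepsilon\})$. By (7), the set $W(Z)\subset\mathbb R$ has outer measure at most $\delta+\varepsilon\mathcal H^1(K)\le2\delta$. Outside $Z$ one has $s_u\ge(1-\delta)\hat n>0$.

**2. (A monotone function).** For $a\le\max W$ define

$$h(a)\doteq\min\{u(x)\,;\ x\in\overline\Omega,\ W(x)\ge a\}.$$

This function is nondecreasing. Suppose that $h(a)<a$. No minimizer lies in $T$, because $W\le u$ there.

We claim that some minimizer satisfies $W(x)=a$. Otherwise there is $t>h(a)$ such that $u>t$ on the compact set $\{W=a\}\cup(T\cap\{W\ge a\})$. Consider the component of $\{u<t\}\cap\Omega$ through a minimizer. Its closure is connected and avoids this compact set, so it lies in $\{W>a\}\setminus T$. This is a well disjoint from $T$, a contradiction.

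**3. (Its derivative).** Suppose in addition that $a\notin W(Z)$ and that $h'(a)$ exists. The minimizer $x$ just found is not in $Z$. By (7) there are points $y\to x$ such that, with $r=|y-x|$,

$$u(y)\le h(a)-s_u(x)\,r+o(r),\qquad W(y)\ge a-\hat n(x)\,r-o(r).$$

Therefore $h'(a)\ge s_u(x)/\hat n(x)\ge1-\delta$.

**4. (Conclusion).** Take any $x$ and put $a_2=W(x)$. If $h(a_2)\ge a_2$, then $u(x)\ge W(x)$. Otherwise let $a_1=\sup\{a<a_2\,;\ h(a)\ge a\}$. Then $h(a_1)\ge a_1\ge\min u$ and $a_2-a_1\le2d$. By monotonicity and Step 3,

$$u(x)\ge h(a_2)\ge a_1+(1-\delta)(a_2-a_1-2\delta)\ge W(x)-(2d+2)\delta .$$

We conclude by (6), letting $\delta\to0$. □

### 3.2. Finite-entropy solutions

We recall the theorem of De Lellis and Otto [10], stated there for the field $\nabla^\perp u$. If $u$ is a finite-entropy solution, there is a countably rectifiable set $J$ with the following properties.

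(a) At $\mathcal H^1$-a.e. $x\in\Omega\setminus J$, the mean oscillation of $\nabla u$ on $B(x,r)$ tends to zero with $r$.

(b) At $\mathcal H^1$-a.e. $x\in J$, the gradient has distinct strong $L^1$ traces $p^\pm$ on the two sides of the tangent line.

(c) The restriction of $\operatorname{div}\Phi(\nabla u)$ to $J$ has density $(\Phi(p^+)-\Phi(p^-))\cdot\nu$ with respect to $\mathcal H^1$. Here $\nu$ is the unit normal pointing to the side of $p^+$.

In case (b), the rescalings $(u(x+ry)-u(x))/r$ converge locally uniformly to one of the functions (3), rotated by some angle $\theta$. Thus, up to a null set, $J$ splits into valleys $J^+$ and ridges $J^-$. By (4), the density in (c) on $J^\pm$ is

$$\pm\int_{-\beta}^{\beta}\lambda(\theta+\alpha)\sin\alpha\,d\alpha=\pm\int_{-\beta}^{\beta}\lambda'(\theta+\alpha)(\cos\alpha-\cos\beta)\,d\alpha. \tag{8}$$

Define the network $n_u\doteq\cos\beta$ on $J^+$, and $n_u\doteq1$ elsewhere.

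**Theorem 2.** *Let $u$ be a finite-entropy solution. Then $n_u$ satisfies (H1), (H2), and $n_u=s_u$ holds $\mathcal H^1$-a.e. If the target $T$ meets every well of $u$, then at every point $x\in\overline\Omega$*

$$u(x)=\min\Big\{u(\gamma(1))+\int_0^1n_u(\gamma)|\dot\gamma|\,dt\,;\ \gamma(0)=x,\ \gamma(1)\in T\Big\}. \tag{9}$$

*Proof.* At a point as in (a), every limit of the rescalings is linear with unit gradient, so $s_u=1$. At the origin, $u^-$ has slope 1 and $u^+$ has slope $\cos\beta$. Hence $s_u=n_u$ outside an $\mathcal H^1$-null set. Such a set does not affect travel times.

Let $\Phi_1,\Phi_2$ be the entropies of Jin and Kohn [14], with $\lambda=\sin2\theta$ and $\lambda=\cos2\theta$. Their densities (8) have absolute values $\frac43\sin^3\beta\,|\cos2\theta|$ and $\frac43\sin^3\beta\,|\sin2\theta|$. Since $1-\cos\beta\le\sin^2\beta$, we obtain

$$\int_\Omega(1-n_u)^{3/2}d\mathcal H^1\le\int_{J^+}\sin^3\beta\,d\mathcal H^1\le\frac34\sum_{j=1,2}|\operatorname{div}\Phi_j(\nabla u)|(J^+)<\infty. \tag{10}$$

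Formula (9) now follows from Proposition 1 and Theorem 1. □

**Corollary 1.** *Let $u$ and $T$ be as in Theorem 2. Let $w$ be 1-Lipschitz, with $w\le u$ on $T$ and $|\partial_\tau w|\le|\partial_\tau u|$ at $\mathcal H^1$-a.e. point of the valleys of $u$. Then $w\le u$ on $\overline\Omega$.*

*Proof.* Take an optimal arc in (9). Its tangent agrees with that of $J^+$ at a.e. common point, and there $|\partial_\tau u|=n_u$. Hence $w(x)-w(\gamma(1))\le I(\gamma)=u(x)-u(\gamma(1))$. □

**Corollary 2.** *Let $u$ be a finite-entropy solution without wells. Let $\bar u(x)=\min_{y\in\partial\Omega}\{u(y)+|x-y|\}$ be the viscosity solution with the same boundary values. Then*

$$0\le\bar u-u\le d^{1/3}\Big(\int_{J^+}\sin^3\beta\,d\mathcal H^1\Big)^{2/3},$$

*and the exponent $2/3$ cannot be increased.*

*Proof.* The first inequality holds because $u$ is 1-Lipschitz. Take an optimal arc from $x$ to $y\in T=\partial\Omega$, and a subarc $G$ of length $|x-y|$. Then

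$$u(x)\ge u(y)+|x-y|-\int_G(1-n_u)\,d\mathcal H^1 .$$

Apply Hölder's inequality and (10).

For $u^+$ on the unit disc, the difference at the origin is $1-\cos\beta$, while the integral is $2\sin^3\beta$. Letting $\beta\to0$ shows that the exponent is sharp. □

## 4. The entropy production of the value function

### 4.1. Three lemmas

We first locate the points where $V$ descends with slope less than 1.

**Lemma 1.** *Assume (H1), (H2). Then $|\partial_\tau V|\le n$ a.e. on each $\Gamma_i$. Moreover, $\mathcal H^1$-a.e. $x\in\Omega\setminus T$ with $s_V(x)<1$ lies on some $\Gamma_i$ and satisfies*

$$|\partial_\tau V(x)|=n(x)\le s_V(x).$$

*Proof.* The first statement follows by travelling along $\Gamma_i$. Clearly $|\partial_\tau V|\le s_V$ at interior points of $\Gamma_i$ where the derivative exists.

For rational $q<1$, the set $E_q=\{n\le q\}$ has finite length. A Borel set of finite length has density zero at $\mathcal H^1$-a.e. point of its complement. We apply this to all the sets $E_q$ and $E_q\setminus\Gamma_i$. For $\mathcal H^1$-a.e. $x$ we obtain, uniformly over paths $\gamma$ in $\overline B(x,r)$ with endpoints $y,z$,

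$$I(\gamma)\ge n(x)|y-z|-o(r). \tag{11}$$

If in addition $x\in\Gamma_i$ and $\gamma$ meets $\Gamma_i$ only at $y$, then

$$I(\gamma)\ge|y-z|-o(r). \tag{12}$$

Follow an optimal path from $x\notin T$ up to its first point $z$ at distance $r$. If $n(x)=1$, then (11) gives $s_V(x)=1$.

If $n(x)<1$, we may assume that $x$ is interior to some $\Gamma_i$ and that $|\partial_\tau V(x)|\le n(x)$. Suppose this inequality is strict. Let $y$ be the last point of $\Gamma_i$ on the path from $x$ to $z$. By (11),

$$n(x)|x-y|-o(r)\le V(x)-V(y)\le|\partial_\tau V(x)|\,|x-y|+o(r).$$

Hence $|x-y|=o(r)$. Now (12) gives $V(x)-V(z)\ge r-o(r)$, so again $s_V(x)=1$. □

To a fold of angle $\beta$ we assign the energy per unit length

$$e(\beta)\doteq\int_{-\beta}^\beta(\cos\alpha-\cos\beta)\,d\alpha=2(\sin\beta-\beta\cos\beta).$$

This is a known wall energy in micromagnetics [18]. On $[0,\pi/2]$ it is increasing and comparable to $(1-\cos\beta)^{3/2}$. Thus (H2) is equivalent to

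$$\mathcal E(n)\doteq\int_\Omega e(\arccos n)\,d\mathcal H^1<\infty .$$

Let $w$ be a continuous piecewise affine solution of (1), with finitely many pieces, on a polygon $P$. We denote by $E^+(w)$ and $E^-(w)$ the total energies of its valleys and of its ridges in the interior of $P$.

**Lemma 2.** *Let $P$ be a closed convex polygon and let $w$ be as above. Let $N(t)$ be the number of components of $A_t=\{x\in P\,;\ w(x)\le t\}$ that do not meet $\partial P$. Then*

$$E^-(w)\le E^+(w)+(1+\pi)|\partial P|+2\pi\int N(t)\,dt .$$

*Proof.* Triangulate $P$ so that $w$ is affine on each triangle. Let $t$ differ from the values at the vertices. Then $A_t$ is a polygonal region. By the Gauss–Bonnet formula, its exterior angles add up to $2\pi$ times the difference between the number of components and the number of holes.

Call $K(t)$ the sum of the exterior angles located in the interior of $P$. Call $q(t)$ the number of points of $\partial P$ where $w=t$. We claim that

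$$K(t)\le2\pi N(t)+\pi q(t).$$

The exterior angles located on $\partial P$ are nonnegative, by convexity. If $\partial P\not\subset A_t$, at most $q(t)/2$ components meet $\partial P$. If $\partial P\subset A_t$, exactly one does, and the corners of $P$ contribute $2\pi$. The claim follows in both cases.

A fold of length $L$ and angle $\beta$ is crossed by an interval of levels of length $L\cos\beta$. It produces the exterior angle $2\beta$ if it is a valley, and $-2\beta$ if it is a ridge. Since $\int q(t)\,dt\le|\partial P|$, summing over the folds with these signs gives

$$\sum\pm2L\beta\cos\beta\le2\pi\int N(t)\,dt+\pi|\partial P|.$$

On the other hand, the divergence theorem gives

$$\sum\pm2L\sin\beta=\int_{\partial P}\nabla w\cdot\nu\,d\mathcal H^1\ge-|\partial P|.$$

Subtracting the first inequality from the second proves the lemma. □

Our approximations are built from straight highways. Let $[a,b]\subset\overline\Omega$ be a segment, possibly a point. Let $\ell$ be affine on it, with slope $\cos\beta\in[0,1]$ in the direction $\tau$ from $a$ to $b$. The corresponding *element*, with *base point* $a$, is the 1-Lipschitz function

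$$\psi(x)\doteq\min_{y\in[a,b]}\{\ell(y)+|x-y|\}.$$

**Lemma 3.** *For every element $\psi$ and every $\eta>0$, there is a convex piecewise affine solution $\phi$ of (1) on $\mathbb R^2$ such that $\psi-\eta\le\phi\le\psi$ on $\overline\Omega$ and $\min\phi=\phi(a)=\ell(a)$. Its valleys in $\Omega$ have energy at most $e(\beta)|b-a|+\eta$.*

*Proof.* Let $p^\pm$ be the unit vectors with $p^\pm\cdot\tau=\cos\beta$. If $a=b$, take $\tau$ arbitrary and $\beta=0$. By the minimax theorem,

$$\psi(x)=\max_{|p|\le1}\{p\cdot x-H(p)\},\qquad H(p)\doteq\max\{p\cdot a-\ell(a),\ p\cdot b-\ell(b)\}.$$

The function $H$ is affine on each side of the chord $[p^-,p^+]$.

Define $\phi$ by the same formula, replacing the disc with an inscribed polygon. We choose it so that $p^\pm$ are vertices and the sides subtend angles $\omega_j\le\omega$, with $\omega$ small. The maximum is attained at a vertex, so $|\nabla\phi|=1$ a.e. Moreover $\phi\le\psi$, and $\phi\to\psi$ locally uniformly as $\omega\to0$. The choice $p=0$ gives $\phi\ge\ell(a)=\psi(a)$.

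The folds of $\phi$ are dual to the edges of the subdivided polygon. The chord, when it is a diagonal, gives the segment $[a,b]$ with angle $\beta$. Each side gives a half-line with angle $\omega_j/2$. In $\Omega$ these half-lines have total energy at most $d\sum e(\omega_j/2)=O(\omega^2)$. □

### 4.2. The main estimate

The following bound does not involve the number of highways, their curvature, or the regularity of their speeds.

**Theorem 3.** *Assume (H1), (H2), and let $T=\partial\Omega\cup F$, where $F\subset\Omega$ has $k<\infty$ points. Then $V$ is a finite-entropy solution. For every entropy,*

$$|\operatorname{div}\Phi(\nabla V)|(\Omega)\le\|\lambda'\|_\infty\big(2\mathcal E(n)+C_0\big),\qquad C_0\doteq(1+\pi)|\partial\Omega|+2\pi kd. \tag{13}$$

*Proof.* By Lemma 1, $s_V=1$ outside a Lebesgue null set. Hence $|\nabla V|=1$ a.e.

Fix a closed convex polygon $P\subset\Omega$ and $\kappa\in\,]0,1[$. Put

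$$v\doteq(1+\kappa)V,\qquad D\doteq\{x\in\Omega\setminus F\,;\ (1+\kappa)s_V(x)\le1\}.$$

By Lemma 1 and (H2), $\mathcal H^1(D)<\infty$. Up to a null set, $D$ is a disjoint union of Borel sets $D_i\subset\Gamma_i$ on which $|\partial_\tau v|=(1+\kappa)n\le1$.

We say that an element $\psi$ *covers* $x$ if $\psi(x)<v(x)$. Its *defect* is $\max_{[a,b]}(v-\ell)$.

**1. (Covering the highways).** Choose $\eta>0$ with $2\eta\mathcal H^1(D)\le\kappa$. For a.e. $x\in D_i$, let $\tau$ be the unit tangent to $\Gamma_i$, oriented so that $\partial_\tau v(x)\ge0$. Consider the element on $[x-r\tau,x+r\tau]$ given by

$$\ell(x+\xi\tau)=v(x)+\xi\,\partial_\tau v(x)-\eta r .$$

The arc $\Gamma_i$ is $\mathcal C^1$, and $v$ is Lipschitz and differentiable along it at $x$. Hence, for small $r$, this element covers $\Gamma_i\cap\overline B(x,r)$ and has defect between 0 and $2\eta r$. Its angle is at most $\arccos n(x)$.

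By Lebesgue's differentiation theorem, for a.e. $x\in D_i$ and small $r$ we also have

$$r\le\mathcal H^1\big(D_i\cap\overline B(x,r)\big),\qquad 2r\,e(\arccos n(x))\le(1+\kappa)\int_{D_i\cap\overline B(x,r)}e(\arccos n)\,d\mathcal H^1. \tag{14}$$

For each $i$, the Vitali–Besicovitch theorem gives disjoint balls of this kind, contained in $\Omega$ and with $r\le\kappa$, that cover almost all of $D_i$. By (14), the defects of all the chosen elements add up to at most $\kappa$, and

$$\sum e(\beta)|b-a|\le(1+\kappa)\mathcal E(n). \tag{15}$$

**2. (Covering the remaining points).** The uncovered part of $D$ is $\mathcal H^1$-null. It is therefore contained in balls $B(x_j,r_j)$ with $x_j\in\Omega$ and $\sum r_j\le\kappa$. Each such ball is covered, within $\overline\Omega$, by the element $v(x_j)-3r_j+|x-x_j|$. The defects of the elements chosen so far add up to at most $4\kappa$.

Finally, for each $y\in T$ we add the element $v(y)-\kappa+|x-y|$. All of $D\cup T$ is now covered.

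**3. (Finitely many elements suffice).** Each element is at least $v-(4+d)\kappa$ on $\overline\Omega$. Hence their infimum $\Psi$ is finite and 1-Lipschitz. Let $x$ maximize $\Psi-v$ on $\overline\Omega$. Then, for all $y$,

$$v(x)-v(y)\le\Psi(x)-\Psi(y)\le|x-y|.$$

This forces $x\in D\cup T$, so the maximum is negative. Thus every point of $\overline\Omega$ is covered, and by compactness finitely many elements cover $\overline\Omega$.

Replace these elements by functions $\phi_j$ as in Lemma 3, with errors adding up to at most $\kappa$. Then $w\doteq\min_j\phi_j$ is a piecewise affine solution of (1), and

$$v-(5+d)\kappa\le w<v\qquad\text{on }\overline\Omega. \tag{16}$$

Apart from finitely many points, a valley of $w$ consists of intervals on which $w$ equals some $\phi_j$. Since $\phi_j\ge w$, that function also has a valley there. The two angles agree because the tangential derivatives agree. By (15), on $P$ we have

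$$E^+(w)\le(1+\kappa)\mathcal E(n)+\kappa. \tag{17}$$

**4. (Counting components).** Let $A$ be a component of $\{w\le t\}\cap P$ that does not meet $\partial P$. It is also a component of $\{w\le t\}$ in the plane. Hence it is a union of some of the convex sets $\{\phi_j\le t\}$.

CASE 1: $v<t$ at some point of $A$. By (16), the component of $\{v<t\}\cap\Omega$ through this point lies in $A$. It is a well of $V$, so $A$ meets $F$ by (5). There are at most $k$ such components, and they occur only for $\min v<t<\max v$. Their contribution to $\int N(t)\,dt$ is at most $(1+\kappa)kd$.

CASE 2: $v\ge t$ on $A$. Then $A$ contains a base point $a_j\in P$ with $\phi_j(a_j)\le t\le v(a_j)$. For each $j$, this confines $t$ to an interval no longer than the defect. Elements based on $\partial\Omega$ do not occur. The contribution of these components is at most $(4+k)\kappa$.

Since $|\partial P|\le|\partial\Omega|$, Lemma 2 and (17) yield

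$$\limsup_{\kappa\to0}E^-(w)\le\mathcal E(n)+C_0. \tag{18}$$

**5. (Passing to the limit).** By (8), the total variation of $\operatorname{div}\Phi(\nabla w)$ in the interior of $P$ is at most $\|\lambda'\|_\infty(E^+(w)+E^-(w))$.

As $\kappa\to0$, we have $w\to V$ uniformly. The gradients converge weakly, and they and their limit have unit length. Hence they converge strongly in $L^2(P)$. Lower semicontinuity of the total variation gives (13) in the interior of $P$. Since $P$ is arbitrary, the theorem follows. □

## 5. Characterization of the value functions

**Theorem 4.** *Let $F\subset\Omega$ have $k<\infty$ points, and let $T=\partial\Omega\cup F$. For a function $u$ on $\overline\Omega$ the following are equivalent.*

*(i) $u$ is the value function (2) for some continuous exit cost and some network $n$ satisfying (H1), (H2).*

*(ii) $u$ is a finite-entropy solution, and each of its wells meets $F$.*

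*(iii) $u$ is 1-Lipschitz, each of its wells meets $F$, and $\int_\Omega(1-s_u)^{3/2}d\mathcal H^1<\infty$.*

*In this case one can take $n=n_u$ in (i), and every network in (i) equals $n_u$ at $\mathcal H^1$-a.e. point of $J^+$. Moreover, with $C_0$ as in (13),*

$$\int_{J^-}e(\beta)\,d\mathcal H^1\le\int_{J^+}e(\beta)\,d\mathcal H^1+C_0. \tag{19}$$

*Proof.* **1. (The equivalence).** Theorem 3 and (5) give (i)$\Rightarrow$(ii). Theorem 2 gives (ii)$\Rightarrow$(iii), and shows that $n_u$ generates $u$.

Assume (iii). By Proposition 1, $u$ is the value function for $n=s_u$. The set $\{s_u<1\}$ has $\sigma$-finite length, so it splits into a countably rectifiable part and a purely unrectifiable part. Resetting $n=1$ on the second part changes no travel time. This gives (i).

**2. (Minimality).** At a.e. point of $J^+$ we have $s_u=|\partial_\tau u|=\cos\beta<1$. By Lemma 1, any network in (i) equals $\cos\beta$ at a.e. such point.

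**3. (The ridges).** Carry out the proof of Theorem 3 with $n=n_u$. Let $\sigma^+$ and $\sigma^-$ be weak limits, in the interior of $P$ and along a sequence $\kappa\to0$, of the energy measures of the valleys and ridges of $w$. By (14) and the bound $r\le\kappa$, the measure $\sigma^+$ is at most the restriction of $e(\beta)\mathcal H^1$ to $J^+$. In particular $\sigma^+(J^-)=0$.

For an entropy with $\lambda'\le1$, formula (8) gives in the limit

$$-\operatorname{div}\Phi(\nabla u)\le\sigma^-+\|\lambda'\|_\infty\,\sigma^+ .$$

Take $\lambda'=1-\zeta$, where $\zeta\ge0$ is smooth and $\pi$-periodic with mean value 1. Restricting to $J^-$, we see that the $\mathcal H^1$-density of $\sigma^-$ there is at least

$$e(\beta)-\int_{-\beta}^\beta\zeta(\theta+\alpha)(\cos\alpha-\cos\beta)\,d\alpha .$$

The integral tends to zero as $\zeta$ concentrates at $\theta\pm\pi/2$. One countable family of functions $\zeta$ serves for all $\theta$, so the density is at least $e(\beta)$ a.e. Now use (18) and let $P$ exhaust $\Omega$. □

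Condition (iii) assumes neither rectifiability nor any control of the ridges. Nevertheless it implies that $\{s_u<1\}$ is countably rectifiable and, by [12], that $\nabla u\in B^{1/3}_{3,\infty,\rm loc}$.

The coefficient 1 of the integral on the right of (19) cannot be lowered. To see this, take $u=x_1\cos\beta+\operatorname{dist}(x_2,\varepsilon\mathbb Z)\sin\beta$ with $0<\beta<\pi/2$, and let $\varepsilon\to0$.

We also obtain a counterpart of the uniqueness theorem in [5] for dense networks.

**Corollary 3.** *Under the assumptions of Theorem 3, $V$ is the only finite-entropy solution $u$ which equals $V$ on $T$, whose wells all meet $F$, and which satisfies, $\mathcal H^1$-a.e.,*

$$|\partial_\tau u|\le n\ \text{ on each }\Gamma_i,\qquad|\partial_\tau u|=n\ \text{ on the valleys of }u .$$

*Proof.* The value function has these properties by Lemma 1 and Theorem 4. If $u$ has them, then $n<1$ a.e. on its valleys, which therefore lie a.e. on the arcs $\Gamma_i$. Corollary 1 gives both $V\le u$ and $u\le V$. □

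**Example 2 (The exponent is sharp).** Let $\Omega=\,]1,2[\,\times\,]-1,1[$. In polar coordinates, set $u=r\cos f(\theta)$, where $f(\theta)=\theta$ for $\theta\le0$ and $f(2^{-j})=2^{-j-1}$ for $j\ge0$. Divide $[2^{-j-1},2^{-j}]$ into $8^j$ equal intervals. On each of them let $f'=1$ on the first three quarters and $f'=-1$ on the last quarter.

Then $\theta/2\le f\le\theta$ for $0<\theta\le1$, and $|\nabla u|=1$ a.e. There are no wells, since $u$ increases strictly with $r$. The slope equals $\cos f$ on the rays where $f$ has a local maximum, and equals 1 elsewhere. By Proposition 1, $u$ is the value function of the network $n=s_u$, with $T=\partial\Omega$.

For this network, $\int(1-n)^p\,d\mathcal H^1$ is comparable to $\sum_j8^j4^{-jp}$, which is finite exactly when $p>3/2$. By Theorem 2, $u$ is not a finite-entropy solution. Thus no larger exponent can be used in (H2).

Replacing $8^j$ by $\lceil 8^j/(j+1)^2\rceil$ gives a finite-entropy solution for which the integral diverges for every $p<3/2$. By the minimality of $n_u$, no smaller exponent can be used either.

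**Remark 1.** Theorem 2 applies to every finite-entropy solution if the target includes the closure of the set of local minima. That set may be large, and the converse has been proved only for finitely many interior target points. We do not know which infinite families of targets and exit costs lead to finite entropy production.
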